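# When Do Subspace-Aware Sparse Autoencoders Split Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-Aware Sparse Autoencoders (SASA) combine Top-$s$ group gating with a nuclear-norm penalty. The aim is that each multi-dimensional feature occupies one group whose rank tracks the feature's dimension. The known guarantee concerns a uniformly sampled sphere and $s=1$. We analyze the same objective for an arbitrary feature distribution and every $s$. For $s=1$, one group is always optimal. For $s\ge2$ and regularization weak enough to retain the whole feature, one group is optimal *if and only if* almost every input is an eigenvector of the second-moment matrix. We then determine, within a sharp factor of $\pi$, the total nuclear norm that SASA needs to reconstruct a feature. It equals the dimension $d$ exactly when the support carries an isotropic measure, and it is only of order $\sqrt d$ on a spherical cap of fixed radius. On caps, this saving forces an unbounded number of groups. Finally, we show that whitening the penalty prevents splitting for every distribution and every $s$, and that essentially no other linear reweighting of the input does.

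## 1 Introduction

Sparse autoencoders (SAEs) decompose neural activations into a few active directions [2]. Some features of language models, such as the ring of months, occupy several dimensions [3], and SAEs tend to scatter them over many latents [4]. This *feature splitting* has motivated architectures whose unit is a subspace [1, 5].

Dalili and Mahdavi [1] support one such architecture, SASA, with two theorems. Their Theorem 1 shows that a vector dictionary with a small co-activation budget needs many atoms for any feature that contains a spherical cap. Their Theorem 3 shows that the SASA objective is minimized by a single group. The second theorem, however, takes the feature to be a full, uniformly sampled sphere and allows one active group, whereas their main models activate ten or twenty. We therefore ask: *what does SASA do on the caps that defeat vector dictionaries, and what does its penalty charge for a feature?*

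A small example shows that the charge need not be the dimension. Let a feature take two unit values $x,y$ at an acute angle $\alpha$. One group that reconstructs both is the identity on their plane and has nuclear norm $2$. Now keep the map $xx^\top$ always active, and activate $(y-x\cos\alpha)y^\top$ only on $y$. Reconstruction is still exact, but the total nuclear norm is $1+\sin\alpha<2$. The gate carries information that the penalty does not charge for.

**Contributions.**

- We give an exact criterion for one group to be optimal. For $s\ge2$, arbitrarily small anisotropy of the sphere causes splitting.
- We identify the nuclear-norm price of every feature with the value of a convex program, up to the optimal factor $\pi$. We also determine exactly when the price equals the dimension.
- We prove polynomial lower bounds on the number of groups in near-optimal models on caps, including a tight bound for $s=2$.
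- We give a modified penalty whose minimizers never split the feature, and we characterize it.

**Roadmap.** Section 2 fixes the setting. Section 3 gives the splitting criterion, Section 4 determines the price, and Section 5 counts groups. Section 6 treats the modified penalty. Related work and all proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(AB^\top)$. For $0<\rho<\pi/2$, a *cap* is a set $\mathrm{Cap}(x,\rho)=\{h\in\mathbb S^{d-1}:|x^\top h|\ge\cos\rho\}$, as in [1, Assumption 1].

**Features.** We study one feature in the coordinates of its own subspace $\mathbb R^d$, $d\ge2$. Compressing a model's maps to this subspace cannot increase its objective. The input $h$ has law $\mathcal D$ on $\mathbb S^{d-1}$, whose support $\mathcal X$ spans $\mathbb R^d$. The matrix $\Sigma=\mathbb E[hh^\top]$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$.

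Unit norm is only a normalization. Since the gate is scale invariant, any law with finite second moment can be reweighted by $\|h\|^2$ and projected to the sphere. Empirical distributions are allowed.

**Model.** A SASA model has $K\ge s$ groups of width $r\ge d$. Group $k$ has encoder $E_k\in\mathbb R^{r\times d}$, decoder $D_k\in\mathbb R^{d\times r}$ and map $W_k=D_kE_k$. The gate $g_k(h)\in\{0,1\}$ selects the $s$ groups with the largest $\|E_kh\|$, breaking ties by index. The reconstruction and objective are
$$
\hat h=\sum_k g_k(h)W_kh,\qquad R=\underbrace{\mathbb E\|h-\hat h\|^2}_{\mathrm{Err}}+\lambda\underbrace{\sum\nolimits_k\|W_k\|_*}_{\mathrm{Pen}} .
$$
Let $R_s^\star(\lambda)$ be the infimum of $R$ over $K$ and the weights, and let $R^\star(\lambda)=\inf_sR_s^\star(\lambda)$. A group is *silent* if $W_k=0$. It is *live* if its output $g_k(h)W_kh$ is nonzero with positive probability.

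**Definition 1 (Splitting).** A model is *unsplit* if every live group satisfies $g_k(h)W_kh=W_kh$ almost surely. Otherwise it *splits*.

Dividing one map among always-active groups therefore does not count as splitting. By the triangle inequality, the best unsplit model has the single-group value
$$
R_{\rm one}(\lambda)=\min_W\ \mathbb E\|h-Wh\|^2+\lambda\|W\|_* .
$$
The minimizer is $(I-\frac\lambda2\Sigma^{-1})_+$ (Appendix B.2). It retains every direction exactly when $\lambda<2\sigma_d$, and then
$$
R_{\rm one}(\lambda)=\lambda d-\tfrac{\lambda^2}{4}\operatorname{tr}\Sigma^{-1}>\tfrac12\lambda d. \tag{1}
$$

## 3 On the Necessity of Isotropy

With one active group, the optimality of a single group in [1] does not depend on uniform sampling.

**Proposition 1 (Top-1 gating).** For every $\mathcal D$ and $\lambda>0$, $R_1^\star(\lambda)=R_{\rm one}(\lambda)$.

A second active group changes this, because it can correct the residual of the first on part of the feature.

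**Theorem 1 (Splitting criterion).** Let $2\le s<K$ and $0<\lambda<2\sigma_d$.

1. If $h$ is almost surely an eigenvector of $\Sigma$, the minimum of $R$ is $R_{\rm one}(\lambda)$ and every global minimizer is unsplit.
2. Otherwise, a model with two live groups has $R<R_{\rm one}(\lambda)$. In particular, no unsplit model is a global minimizer.

A cap is not covered by finitely many proper subspaces. For a feature that contains a cap, the first case therefore occurs only when $\Sigma=I/d$.

## 4 The Nuclear-Norm Price of a Feature

We next measure how much splitting saves. The ratio $R^\star(\lambda)/\lambda=\inf(\mathrm{Err}/\lambda+\mathrm{Pen})$ is nonincreasing in $\lambda$ and is at most $d$.

**Definition 2 (Price).** The *price* of the feature is
$$
c(\mathcal D)=\lim_{\lambda\downarrow0}R^\star(\lambda)/\lambda=\sup_{\lambda>0}R^\star(\lambda)/\lambda .
$$

This is the total nuclear norm needed to drive the error to zero. For unsplit models the same limit is $d$, by (1).

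### 4.1 A sharp two-sided bound

For a compact spanning set $\mathcal X\subseteq\mathbb S^{d-1}$, let $\mathcal K(\mathcal X)=\operatorname{conv}\{hh^\top:h\in\mathcal X\}$. This is the set of second moments of probability measures on $\mathcal X$. Define
$$
\Gamma(\mathcal X)=\max_{M\in\mathcal K(\mathcal X)}\frac{\operatorname{tr}M^{1/2}}{\|M\|^{1/2}}\in[1,d].
$$
Equivalently, $\Gamma(\mathcal X)$ is the maximum of the concave function $\operatorname{tr}M^{1/2}$ over all $M\preceq I$ in the cone generated by $\mathcal K(\mathcal X)$.

**Theorem 2 (Price of a feature).** For every $d$ and $\mathcal D$,
$$
\Gamma(\mathcal X)\ \le\ c(\mathcal D)\ \le\ \pi\,\Gamma(\mathcal X).
$$
Both constants, $1$ and $\pi$, are best possible among constants independent of $d$.

A single group pays $1$ for each direction. Up to the factor $\pi$, gated groups pay only the ratio of that direction's root-mean-square size to the largest one, under the least favorable reweighting of the feature. The lower bound holds for arbitrary routing rules, so no other gate lowers the price by more than a factor $\pi$.

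The upper bound follows from a finite-budget estimate that also tolerates outliers.

**Proposition 2 (Finite budget).** For every compact spanning set $\mathcal Y\subseteq\mathbb S^{d-1}$, every $s\ge1$ and every $\lambda>0$,
$$
R_s^\star(\lambda)\le\pi\lambda\,\Gamma(\mathcal Y)+\frac{\pi^2\,\Gamma(\mathcal Y)^2}{s}+\Pr(h\notin\mathcal Y).
$$

Every live group in the construction has rank one, so these models are gated dictionaries of single directions.

### 4.2 The dimension threshold

Theorem 2 does not decide whether $c(\mathcal D)<d$ when $\Gamma(\mathcal X)$ is close to $d$. A second construction settles this.

**Theorem 3 (When the price is the dimension).** We have $c(\mathcal D)=d$ if and only if some probability measure on $\mathcal X$ has second moment $I/d$. Equivalently, $c(\mathcal D)=d$ if and only if $\Gamma(\mathcal X)=d$.

For finite $\mathcal X$, the condition says that $\mathcal X$ is a scalable frame in the sense of Kutyniok et al. [9].

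**Corollary 1 (Caps).** If $\mathcal X$ is a cap of radius $\rho$, then
$$
\Gamma(\mathcal X)=\min\{d,\ 1+\sqrt{d-1}\,\tan\rho\}.
$$
Hence $c(\mathcal D)<d$ exactly when $\tan\rho<\sqrt{d-1}$. Moreover, for every $\lambda<2\sigma_d$,
$$
\frac{R_{\rm one}(\lambda)}{R^\star(\lambda)}\ge\frac{d}{2\pi(1+\sqrt{d-1}\,\tan\rho)} .
$$

At any fixed radius, one group is thus worse than the optimum by a factor of order at least $\sqrt d$.

**Remark 1.** A simple model of the month feature is a ring with a shared "is a month" component, $h=(\cos\rho,\sin\rho\cos\varphi,\sin\rho\sin\varphi)$ with $0<\rho<\pi/2$. Every $M\in\mathcal K(\mathcal X)$ has $M_{11}=\cos^2\rho$. By Theorem 3, the price is below $3$ unless $\cos^2\rho=1/3$.

## 5 Fragmentation Analysis

On a cap, a price below $d$ requires many groups. Call a set $T$ a *routing pattern* if, with positive probability, it is exactly the set of active live groups.

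**Theorem 4 (Near-optimal models fragment).** Suppose $c(\mathcal D)<d$ and $\mathcal D$ dominates a positive multiple of the uniform law on some cap. Put $\ell=\lfloor c(\mathcal D)\rfloor$ and $\eta=(\ell+1-c(\mathcal D))/2$. There is $\kappa>0$ such that, for all small $\lambda$ and all $s$, every model with $R\le R^\star(\lambda)+\eta\lambda$ has at least $\kappa\lambda^{-(d-\ell)/2}$ routing patterns and at least $\kappa\lambda^{-(d-\ell)/(4d+2)}$ live groups.

Theorem 4 compares with the optimum over all budgets $s$. On narrow caps, two active groups already produce the effect.

**Theorem 5 (Top-2 gating on narrow caps).** Fix $d$, let $\mathcal D$ be uniform on a cap of radius $\rho$, and take $\lambda=\sigma_d$. Then $R_{\rm one}(\lambda)\ge\frac34\lambda d$. There are $C,\kappa>0$, depending only on $d$, such that the following hold for all small $\rho$.

1. Some Top-2 model with at most $C\rho^{-(d-1)/(d+1)}$ groups has $R\le\lambda(1+C\rho^{2/(d+1)})$.
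2. Every Top-2 model meeting this bound on $R$ has at least $\kappa\rho^{-(d-1)/(d+1)}$ live groups.

The model in part 1 uses one group for the axis of the cap and tiles the cap with rank-one groups.

## 6 Whitened Nuclear-Norm Regularization

Splitting pays because a group that reads a high-variance direction produces a large output with small weights. To remove this discount, we consider, for invertible $P$, the objective
$$
R^P=\mathrm{Err}+\lambda\sum\nolimits_k\|W_kP\|_* .
$$

**Theorem 6 (Whitening is sufficient and necessary).**

1. Let $P=\Sigma^{1/2}$. For every $\mathcal D$, $1\le s\le K$ and $\lambda>0$, the minimum of $R^P$ is attained. Every global minimizer is unsplit and satisfies $\hat h=(I-\frac\lambda2\Sigma^{-1/2})_+h$ almost surely.
2. Suppose $\mathcal X$ contains a cap, $2\le s<K$, and $PP^\top$ is not a multiple of $\Sigma$. Then for all small $\lambda$, no unsplit model minimizes $R^P$.

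## 7 Conclusion & Discussion

Once two groups can be active, SASA has its own incentive to split features. Its penalty measures $\Gamma(\mathcal X)$ up to a factor $\pi$, and this can be far below the dimension. Whitening the penalty removes the incentive.

Like the recovery theorem of [1], our results concern global optima for one feature with $r\ge d$. We report no experiments and make no claim about training dynamics. In superposition, features compete for the $s$ active slots, which may limit the effect, and Theorem 6 gives no guarantee that different features are separated. Some constructions use many silent groups, which the objective does not charge for, although Theorem 5 needs none. We have not optimized the exponents in Theorem 4.

# Appendix

Appendix A discusses earlier work and the origin of our tools. Appendix B contains the proofs.

## A Additional Related Work

**Splitting in block dictionaries.** The closest result is [1, Theorem 3], discussed in the introduction. Jerpelea and Ananthram [6] observe that the block-sparse featurizers of [5] split manifolds, increasingly so as the number of active blocks grows. Their objective has no nuclear-norm term. Choi and Breiding [7] observe splitting and merging in SASA when several features are nearly linearly dependent, and they bound the loss of a simplified linear encoder. Our mechanism needs neither noise nor a second feature. Dorrell [8] explains splitting in nonnegative vector dictionaries through local optimality conditions.

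**Tools.** Dual certificates for norm-regularized networks, and the special role of whitened data, appear in [12]. Lemma 4 is a conic variant of the duality between enclosing ellipsoids of least trace and square roots of covariance matrices [15]. Proposition 2 adapts the Gaussian sign rounding used for Grothendieck's inequality [13], and we discretize by Maurey's sampling method [14]. The separating quadratic form in Theorem 3 is that of [9, Theorem 3.2]. Lemma 6 uses the tube argument of [1]. A related obstruction for mixtures of low-rank experts appears in [16]. In both works the rank is restricted, whereas we bound only the nuclear norm.

## B Proofs of Theoretical Results

### B.1 Realizable gates

**Lemma 1.** Let $W_1,\dots,W_N$ be $d\times d$ matrices and let $q_1,\dots,q_N$ be quadratic forms, which we call *scores*.

1. Some model has maps $W_k$ and ranks its groups by $q_k(h)$.
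2. For every continuous even function $\theta$ on $\mathbb S^{d-1}$,
$$
R_N^\star(\lambda)\le\mathbb E\Big\|h-\sum_k\mathbf 1\{q_k(h)>\theta(h)\}W_kh\Big\|^2+\lambda\sum_k\|W_k\|_* .
$$

*Proof.* (1) Write $q_k(h)=h^\top Q_kh$ with $Q_k$ symmetric. Choose $C$ with $Q_k+CI\succ0$ for all $k$. Take $E_k=(Q_k+CI)^{1/2}$ and $D_k=W_kE_k^{-1}$, padded with zeros to width $r$.

(2) Fix $\epsilon>0$. Since $\theta$ is even and uniformly continuous, there is $L$ such that $\theta(x)\le\theta(h)+\epsilon+L(1-(x^\top h)^2)$ for all unit $x,h$. On the sphere,
$$
p_x(h)=\theta(x)+\epsilon-L\big(1-(x^\top h)^2\big)
$$
is a quadratic form. It is at most $\theta+2\epsilon$ everywhere and exceeds $\theta$ near $x$. By compactness, finitely many of these forms have pointwise maximum in $(\theta,\theta+2\epsilon]$.

Add $N$ silent groups for each of these forms and use Top-$N$ gating. If $q_k(h)\le\theta(h)$, then $N$ silent groups outrank group $k$, so it is inactive. If $q_k(h)>\theta(h)+2\epsilon$, only the other $N-1$ original groups can outrank it, so it is active. As $\epsilon\to0$, its gate converges pointwise to $\mathbf 1\{q_k>\theta\}$. Bounded convergence gives the claim. ∎

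**Remark 2.** The theory in [1] leaves decoder columns unconstrained, while the implementation normalizes them. For $r\ge2d$, Lemma 1 also holds with unit columns. Take $D_k=[I\ \ I]$ and let $E_k$ stack $W_k/2+G_k$ and $W_k/2-G_k$. Here $G_k$ is symmetric with $2G_k^2=Q_k+CI-W_k^\top W_k/2$, and $C$ is large. Any further columns get zero encoder rows.

### B.2 Proof of Proposition 1

For $x\ge0$, let $f(x)=\min_w\{x(1-w)^2+\lambda|w|\}$. This function is nonnegative and concave. It equals $x$ for $x\le\lambda/2$, with minimizer $w=0$. Otherwise it equals $\lambda-\lambda^2/(4x)$, with minimizer $w=1-\lambda/(2x)$.

Let $M\succeq0$ have eigenvalues $m_j$. In its eigenbasis,
$$
\operatorname{tr}\big((I-W)M(I-W)^\top\big)+\lambda\|W\|_*\ge\sum_j\big[m_j(1-W_{jj})^2+\lambda|W_{jj}|\big]\ge\operatorname{tr}f(M),
$$
and the diagonal matrix of scalar minimizers gives equality. For $M=\Sigma$ the problem is strictly convex. This yields $R_{\rm one}=\operatorname{tr}f(\Sigma)$, the unique minimizer stated in Section 2, and (1).

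For $s=1$, follow [1] and set $M_k=\mathbb E[g_khh^\top]$, so that $\sum_kM_k=\Sigma$. The objective is the sum over $k$ of the left side above with $(M,W)=(M_k,W_k)$. Rotfel'd's inequality [10] states that $\operatorname{tr}f(A+B)\le\operatorname{tr}f(A)+\operatorname{tr}f(B)$ for $A,B\succeq0$ and nonnegative concave $f$ on $[0,\infty)$ with $f(0)=0$. Hence $R\ge\sum_k\operatorname{tr}f(M_k)\ge\operatorname{tr}f(\Sigma)$. ∎

### B.3 Proofs of Theorems 1 and 6

Fix an invertible $P$. Put $z=P^{-1}h$, $S=\mathbb E[zz^\top]$ and $V_k=W_kP$. Let $V^\circ$ be the minimizer of $\mathbb E\|h-Vz\|^2+\lambda\|V\|_*$, with value $R^\circ$. This is the least value of $R^P$ over unsplit models. One always-active group attains it when all other groups are silent.

**Lemma 2.** If $z$ is almost surely an eigenvector of $S$, then every model has $R^P\ge R^\circ$, and equality forces it to be unsplit with $\hat h=V^\circ z$ almost surely. Otherwise, if $V^\circ$ is invertible and $2\le s<K$, some model with two live groups has $R^P<R^\circ$.

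*Proof.* By optimality, $U=\frac2\lambda(P-V^\circ)S$ is a subgradient of the nuclear norm at $V^\circ$. Thus
$$
\|U\|\le1,\qquad\langle U,V^\circ\rangle=\|V^\circ\|_*,\qquad h-V^\circ z=\tfrac\lambda2US^{-1}z .
$$
For any model, let $H_k=S^{-1}\mathbb E[g_kzz^\top]$. Then
$$
2\,\mathbb E\langle h-V^\circ z,V^\circ z\rangle=\lambda\|V^\circ\|_*,\qquad 2\,\mathbb E\langle h-V^\circ z,\hat h\rangle=\lambda\sum_k\langle V_k,UH_k\rangle .
$$
Expanding the squared error around $V^\circ z$ gives
$$
R^P-R^\circ=\mathbb E\|\hat h-V^\circ z\|^2+\lambda\sum_k\big(\|V_k\|_*-\langle V_k,UH_k\rangle\big). \tag{2}
$$

Suppose $z$ is almost surely an eigenvector of $S$. Then $\mathbb E[g_kzz^\top]$ commutes with $S$ and lies between $0$ and $S$. So $H_k$ is symmetric with $0\preceq H_k\preceq I$, and every term of (2) is nonnegative.

If all terms vanish, then $\hat h=V^\circ z$ almost surely. Also, each pair $(u,v)$ in a singular value decomposition of $V_k$ with nonzero singular value satisfies $u^\top UH_kv=1$. This forces $\|H_kv\|=1$, hence $H_kv=v$, hence $\mathbb E[(1-g_k)(v^\top z)^2]=0$. Therefore $(1-g_k)V_kz=0$ almost surely, and the model is unsplit.

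Now suppose that some $z_0$ in the support of $z$ is not an eigenvector. Then $z_0$ and $S^{-1}z_0$ are linearly independent, so some unit $v$ has $v^\top z_0>0>v^\top S^{-1}z_0$. The quadratic form $q=(v^\top S^{-1}z)(v^\top z)$ has mean $1$ and is negative with positive probability. Thus $\mathbb E[q_+]=1+\Delta$ with $\Delta>0$.

By Lemma 1, we can make $s-1$ groups always active, one with $V_1=V^\circ$ and the others silent. Two groups compete for the last slot. One is silent with score $0$, and the other has score $q$ and $V_2=\epsilon Uvv^\top$. Any remaining groups are silent and never active.

Since $V^\circ$ is invertible, $U$ is orthogonal. Hence $\|V_2\|_*=\epsilon$ and
$$
\langle V_2,UH_2\rangle=\epsilon\,v^\top H_2v=\epsilon\,\mathbb E[g_2q]=\epsilon(1+\Delta).
$$
By (2), $R^P-R^\circ\le\epsilon^2v^\top Sv-\lambda\epsilon\Delta$, which is negative for small $\epsilon>0$. ∎

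*Proof of Theorem 1.* Apply Lemma 2 with $P=I$. The matrix $V^\circ=I-\frac\lambda2\Sigma^{-1}$ is invertible because $\lambda<2\sigma_d$. ∎

*Proof of Theorem 6.* If $P=\Sigma^{1/2}$, then $S=I$, so the first case of Lemma 2 applies. Here $V^\circ$ minimizes $\|\Sigma^{1/2}-V\|_F^2+\lambda\|V\|_*$, so $V^\circ=(\Sigma^{1/2}-\frac\lambda2I)_+$. This proves part 1.

In part 2, $S=P^{-1}\Sigma P^{-\top}$ is not a multiple of $I$. Its eigenspaces are then proper and cannot cover the image of a cap under $P^{-1}$. Also, $V^\circ=P-\frac\lambda2US^{-1}$ is invertible for small $\lambda$, since $\|U\|\le1$. The second case of Lemma 2 applies. ∎

### B.4 Proofs of Proposition 2 and Theorem 2

We use a dual certificate for the lower bound and a pair of quadratic forms for the upper bound.

**Lemma 3 (Dual certificate).** Let $\phi:\mathbb S^{d-1}\to\mathbb R^d$ be bounded and measurable. Suppose $\|\mathbb E[g(h)\phi(h)h^\top]\|\le1$ for every measurable $g$ with values in $\{0,1\}$. Then $c(\mathcal D)\ge\mathbb E[\phi^\top h]$.

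*Proof.* Every model satisfies $\mathbb E[\phi^\top\hat h]=\sum_k\langle W_k,\mathbb E[g_k\phi h^\top]\rangle\le\mathrm{Pen}$. Pointwise, $\|h-\hat h\|^2\ge\lambda\phi^\top(h-\hat h)-\frac{\lambda^2}4\|\phi\|^2$. Therefore $R\ge\lambda\mathbb E[\phi^\top h]-\frac{\lambda^2}4\mathbb E\|\phi\|^2$. Divide by $\lambda$ and let $\lambda\to0$. ∎

**Lemma 4 (Enclosing cone).** Let $\mathcal Y\subseteq\mathbb S^{d-1}$ be compact and spanning, and put $\Gamma=\Gamma(\mathcal Y)$. There are $A\succ0$ and $B\succeq0$ with $\operatorname{tr}A=\operatorname{tr}B=\Gamma$ and $h^\top A^{-1}h\le h^\top Bh$ for all $h\in\mathcal Y$.

*Proof.* Let $\mathcal C$ be the cone generated by $\mathcal K(\mathcal Y)$. Let $M_*$ maximize $2\operatorname{tr}M^{1/2}$ over the compact convex set $\{M\in\mathcal C:M\preceq I\}$. The maximum is $2\Gamma$.

Since $\mathcal Y$ spans, some feasible $M_0$ satisfies $M_0\succeq mI$ with $m>0$. If $M_*$ were singular, then for small $\epsilon>0$,
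$$
\operatorname{tr}\big((1-\epsilon)M_*+\epsilon M_0\big)^{1/2}\ge\sqrt{1-\epsilon}\,\Gamma+\sqrt{\epsilon m}>\Gamma .
$$
So $M_*\succ0$, and the objective has gradient $M_*^{-1/2}$ there.

The point $0\in\mathcal C$ satisfies $M\preceq I$ strictly. Lagrange duality therefore gives $B\succeq0$ with $\langle B,I-M_*\rangle=0$ such that $M_*$ maximizes $2\operatorname{tr}M^{1/2}-\langle B,M\rangle$ over $\mathcal C$. Differentiating in the direction $hh^\top$ gives $h^\top M_*^{-1/2}h\le h^\top Bh$. Differentiating in the directions $\pm M_*$ gives $\Gamma=\langle B,M_*\rangle=\operatorname{tr}B$. Take $A=M_*^{1/2}$. ∎

*Proof of Proposition 2.* Take $A,B$ from Lemma 4 and independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^d$. Define a random rank-one map and a random score by
$$
W=\pi\,(A^{1/2}\xi)(B^{1/2}\xi')^\top,\qquad q(h)=(\xi^\top A^{-1/2}h)\,(\xi'^\top B^{1/2}h).
$$
We choose a threshold that makes the gated output unbiased on $\mathcal Y$.

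For independent standard normal $Z,Z'$, let
$$
\psi(t)=\pi\,\mathbb E\big[ZZ'\,\mathbf 1\{ZZ'>t\}\big],\qquad t\ge0 .
$$
Then $\psi(0)=\frac\pi2(\mathbb E|Z|)^2=1$, and $\psi$ decreases strictly and continuously to $0$. Write $a=\|A^{-1/2}h\|>0$ and $b=\|B^{1/2}h\|$, and set
$$
\theta(h)=\begin{cases}ab\,\psi^{-1}(a/b),&a\le b,\\0,&a\ge b.\end{cases}
$$
The two formulas agree when $a=b$, so $\theta$ is continuous and even.

Fix $h$ with $b>0$. Put $Z=\xi^\top A^{-1/2}h/a$ and $Z'=\xi'^\top B^{1/2}h/b$. Then $q(h)=abZZ'$ and $Wh=\pi bZ'A^{1/2}\xi$. Moreover, $\mathbb E[A^{1/2}\xi\mid Z,Z']=Zh/a$. It follows that
$$
\mathbb E_{\xi,\xi'}\big[\mathbf 1\{q(h)>\theta(h)\}Wh\big]=\frac ba\,\psi\Big(\frac{\theta(h)}{ab}\Big)h=\min\{1,b/a\}\,h .
$$
When $b=0$, the first and last expressions both vanish. The mean output thus equals $h$ on $\mathcal Y$, and it is within distance $1$ of $h$ elsewhere. We also have
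$$
\mathbb E\|W\|_*\le\pi\sqrt{\operatorname{tr}A\operatorname{tr}B}=\pi\Gamma,\qquad \mathbb E\|Wh\|^2=\pi^2(\operatorname{tr}A)\,h^\top Bh\le\pi^2\Gamma^2 .
$$

Draw $s$ independent copies of $(W,q)$ and divide each map by $s$. The expected penalty is at most $\pi\Gamma$. By the bias–variance decomposition, the expected error under threshold gating is at most $\Pr(h\notin\mathcal Y)+\pi^2\Gamma^2/s$. Apply Lemma 1(2) to each draw and average. ∎

**Lemma 5.** Write $h=(h',h'')\in\mathbb R^m\times\mathbb R^n$. If $\|h''\|\le\tau\|h'\|$ on $\mathcal X$, then $\Gamma(\mathcal X)\le m+\tau\sqrt{mn}$.

*Proof.* Rescale $M\in\mathcal K(\mathcal X)$ so that $\|M\|=1$. Its first $m$ diagonal entries are at most $1$, so its last $n$ sum to at most $\tau^2m$. Now use $(M^{1/2})_{jj}\le\sqrt{M_{jj}}$ and Cauchy–Schwarz. ∎

*Proof of Theorem 2.* **Upper bound.** Take $\mathcal Y=\mathcal X$ and let $s\to\infty$ in Proposition 2.

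**Lower bound.** Let $w\ge0$ be bounded and measurable, with $M=\mathbb E[w(h)hh^\top]\succ0$. For any gate $g$, the matrix $M_g=\mathbb E[gwhh^\top]$ satisfies $0\preceq M_g\preceq M$. Hence
$$
\|M^{-1/2}M_g\|\le\|M^{-1/2}M_gM^{-1/2}\|\,\|M^{1/2}\|\le\|M\|^{1/2}.
$$
Lemma 3 with $\phi=wM^{-1/2}h/\|M\|^{1/2}$ gives $c(\mathcal D)\ge\operatorname{tr}M^{1/2}/\|M\|^{1/2}$.

Every element $\sum_jp_jx_jx_j^\top$ of $\mathcal K(\mathcal X)$ is a limit of such matrices $M$. Indeed, let $\delta\to0$ in
$$
w=\delta+\sum_jp_j\frac{\mathbf 1_{\mathrm{Cap}(x_j,\delta)}}{\mathcal D(\mathrm{Cap}(x_j,\delta))},
$$
where the denominators are positive because $x_j\in\mathcal X$. By continuity, $c(\mathcal D)\ge\Gamma(\mathcal X)$.

**Sharpness.** On the full sphere, $c=\Gamma=d$, so the constant $1$ is optimal.

For the constant $\pi$, let $n=m^2$ and $h=(x,y)/\sqrt2$, where $x$ and $y$ are independent and uniform on $\mathbb S^{m-1}$ and $\mathbb S^{n-1}$. Lemma 5 gives $\Gamma\le m+m^{3/2}$.

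Let $a_m=\mathbb E|x_1|$, so that $a_m\sim\sqrt{2/(\pi m)}$. Take unit vectors $u=(u',u'')$ and $v=(v',v'')$. The product $(u''^\top y)(v'^\top x)$ is symmetric and has independent factors. So for any gate $g$,
$$
\begin{aligned}
\mathbb E\big[g\,(u''^\top y)(v'^\top x+v''^\top y)\big]&\le\mathbb E\big[\big((u''^\top y)(v'^\top x)\big)_+\big]+\mathbb E\big|(u''^\top y)(v''^\top y)\big|\\
&\le\tfrac12a_ma_n+\tfrac1n=:\beta .
\end{aligned}
$$
Lemma 3 with $\phi=\sqrt2\,(0,y)/\beta$ gives $c\ge1/\beta\sim\pi m^{3/2}$. Thus $c/\Gamma\to\pi$ as $m\to\infty$. ∎

### B.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We have $\operatorname{tr}M^{1/2}\le d\|M\|^{1/2}$, with equality only for multiples of $I$. So $\Gamma(\mathcal X)=d$ if and only if $I/d\in\mathcal K(\mathcal X)$. In that case Theorem 2 gives $c(\mathcal D)=d$.

Suppose $I/d\notin\mathcal K(\mathcal X)$. Strict separation gives a symmetric $Y_0$ and a number $t$ with $h^\top Y_0h>t>\operatorname{tr}Y_0/d$ on $\mathcal X$. Then $Y=Y_0-tI$ satisfies
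$$
\operatorname{tr}Y<0,\qquad h^\top Yh\ge m>0\quad(h\in\mathcal X).
$$
We divide $I+\epsilon Y$ into positive semidefinite pieces, whose nuclear norms then sum to less than $d$. On each input, the gate switches off pieces whose output is $\epsilon Yh$.

**Step 1: a positive matrix with the required output.** For unit $x$, let $F(x)=Y+C(I-xx^\top)$, so that $F(x)x=Yx$. For $x\in\mathcal X$, $t\in\mathbb R$ and $y\perp x$,
$$
(tx+y)^\top F(x)(tx+y)\ge mt^2-2\|Y\|\,|t|\,\|y\|+(C-\|Y\|)\|y\|^2 .
$$
As in Finsler's lemma, fix $C$ with $m(C-\|Y\|)>\|Y\|^2$. Then $F$ is uniformly positive definite on $\mathcal X$.

**Step 2: writing $F$ as an average over caps.** By symmetry, the average of $xx^\top$ over $\mathrm{Cap}(h,\delta)$ is $\alpha hh^\top+(1-\alpha)I/d$. The number $\alpha$ does not depend on $h$ and tends to $1$ as $\delta\to0$. Define
$$
\tilde F(x)=Y+C\Big(I-\frac{xx^\top-(1-\alpha)I/d}{\alpha}\Big).
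$$
Its average over $\mathrm{Cap}(h,\delta)$ is exactly $F(h)$, and $\tilde F\to F$ uniformly as $\delta\to0$. Fix $\delta$ so small that $\tilde F\succeq0$ on $\mathcal X_\delta=\bigcup_{h\in\mathcal X}\mathrm{Cap}(h,\delta)$.

Let $x$ be uniform on the sphere and let $\omega$ be the measure of a cap of radius $\delta$. Put $G(x)=\omega^{-1}\tilde F(x)\mathbf 1\{x\in\mathcal X_\delta\}$. Then $G$ is bounded and positive semidefinite, and
$$
\mathbb E_x\big[\mathbf 1\{x\in\mathrm{Cap}(h,\delta)\}\,G(x)\big]=F(h)\qquad(h\in\mathcal X).
$$

**Step 3: sampling.** Fix $\epsilon>0$ so small that $W_0=I+\epsilon Y-\epsilon\,\mathbb E_xG(x)\succeq0$. Give $W_0$ the score $\|h\|^2$. Draw independent uniform points $x_1,\dots,x_N$. Give group $k$ the map $\epsilon G(x_k)/N$ and the score $\|h\|^2\cos^2\delta-(x_k^\top h)^2$.

With threshold $\theta=0$, group $0$ is always on, and group $k$ is on exactly when $x_k\notin\mathrm{Cap}(h,\delta)$. For $h\in\mathcal X$, the expected output is
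$$
W_0h+\epsilon\big(\mathbb E_xG(x)-F(h)\big)h=h+\epsilon Yh-\epsilon F(h)h=h ,
$$
and its variance is $O(1/N)$ uniformly in $h$. All maps are positive semidefinite, so the expected penalty is $\operatorname{tr}(I+\epsilon Y)$. Applying Lemma 1(2), averaging, and letting $N\to\infty$ gives $R^\star(\lambda)\le\lambda(d+\epsilon\operatorname{tr}Y)$ for all $\lambda$. Hence $c(\mathcal D)<d$. ∎

*Proof of Corollary 1.* Center the cap at $e_1$. Lemma 5 with $m=1$ and $\tau=\tan\rho$ gives the upper bound on $\Gamma$. For the lower bound, define $\rho'\le\rho$ by $\tan\rho'=\min\{\tan\rho,\sqrt{d-1}\}$. The uniform measure on the points at angle $\rho'$ from $e_1$ has second-moment eigenvalues $\cos^2\rho'$, once, and $\sin^2\rho'/(d-1)$, with multiplicity $d-1$. The first is the largest, so $\Gamma\ge1+\sqrt{d-1}\tan\rho'$. The other claims follow from Theorem 3, (1), and $R^\star(\lambda)\le\pi\lambda\Gamma$. ∎

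### B.6 Proofs of Theorems 4 and 5

Setting the decoder of a non-live group to zero preserves the gate and does not increase $R$. We therefore assume that all non-live groups are silent.

**Lemma 6 (Counting patterns).** Let $\nu$ be the uniform law on a cap of radius $\rho$, and suppose $\mathcal D\ge p\nu$ for some $p>0$. Let $1\le\ell<d$ be an integer and let $0<\eta<1$. Suppose a model has $\mathrm{Pen}\le\ell+1-\eta$ and $\mathbb E_\nu\|h-\hat h\|^2\le\varepsilon^2$. Then at least $\kappa_d\,\rho^{d-1}(\eta/\varepsilon)^{d-\ell}$ routing patterns occur on inputs with $\|h-\hat h\|\le2\varepsilon$, where $\kappa_d>0$ depends only on $d$.

*Proof.* For a pattern $T$, let $W_T=\sum_{k\in T}W_k$. Since $\|W_T\|_*\le\ell+1-\eta$, its $(\ell+1)$-st singular value is at most $1-\eta/d$. So $W_T=L+G$ with $\operatorname{rank}L\le\ell$ and $\|G\|\le1-\eta/d$. If $\|h-W_Th\|\le2\varepsilon$, then
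$$
\|h-(I-G)^{-1}Lh\|=\|(I-G)^{-1}(h-W_Th)\|\le2d\varepsilon/\eta .
$$
Thus $h$ lies within $2d\varepsilon/\eta$ of a subspace of dimension at most $\ell$ that depends only on $T$.

By [1, Lemma 2], the points of $\mathbb S^{d-1}$ within distance $t$ of such a subspace have surface measure $O_d(t^{d-\ell})$. The cap has surface measure of order $\rho^{d-1}$. So the inputs with pattern $T$ and error at most $2\varepsilon$ have $\nu$-measure $O_d\big(\rho^{1-d}(\varepsilon/\eta)^{d-\ell}\big)$. By Markov's inequality, these sets together have $\nu$-measure at least $3/4$. ∎

*Proof of Theorem 4.* Since $1\le c(\mathcal D)<d$, we have $1\le\ell<d$. The model satisfies $R\le\lambda(c(\mathcal D)+\eta)=\lambda(\ell+1-\eta)$. Hence $\mathrm{Pen}\le\ell+1-\eta$ and $\mathrm{Err}\le\lambda d$. Lemma 6 with $\varepsilon^2=\lambda d/p$ gives the bound on routing patterns.

Suppose there are $N$ live groups. Their ranking is determined by the signs of the fewer than $N^2$ quadratic forms $\|E_jh\|^2-\|E_kh\|^2$. Any $m$ real polynomials of degree at most two in $d$ variables realize $O_d(m^d)$ sign vectors in $\{-,0,+\}^m$ [11]. The active live groups form an initial segment of the ranking. So there are $O_d(N^{2d+1})$ routing patterns, for any $s$ and any number of silent groups. Comparing the two counts gives the bound on $N$. ∎

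*Proof of Theorem 5.* The bound on $R_{\rm one}$ follows from (1) and $\lambda\operatorname{tr}\Sigma^{-1}\le d$. Center the cap at $e_1$ and put $\zeta=\rho^{1/(d+1)}$. Implied constants depend only on $d$. For small $\rho$, symmetry gives $\lambda=\mathbb E[1-h_1^2]/(d-1)\asymp\rho^2$.

(1) The ball of radius $\tan\rho$ in $e_1^\perp$ contains a $(\zeta\tan\rho)$-net $y_1,\dots,y_N$ with $N\le(3/\zeta)^{d-1}$. Use one always-active group with map $e_1e_1^\top$. For each $j$, add a group with map $y_je_1^\top$ and score $-\|h-h_1(e_1+y_j)\|^2$.

On the cap, $h/h_1-e_1$ lies in the ball, and the second slot selects its nearest net point. Therefore
$$
\mathrm{Err}\le\zeta^2\tan^2\rho=O(\lambda\zeta^2),\qquad\mathrm{Pen}\le1+N\tan\rho=1+O(\zeta^2).
$$

(2) Let $R\le\lambda(1+C\zeta^2)$. For small $\rho$, this gives $\mathrm{Pen}\le3/2$ and $\mathrm{Err}=O(\rho^2)$. Since $\|\hat h\|\le\mathrm{Pen}$, we have $\mathrm{Pen}\ge1-\sqrt{\mathrm{Err}}\ge1-O(\rho)$. Using $\rho\le\zeta^2$, we obtain the sharper estimate
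$$
\mathrm{Err}=R-\lambda\,\mathrm{Pen}=O(\rho^2\zeta^2).
$$
Apply Lemma 6 with $\ell=1$, $\eta=1/2$ and $\varepsilon\asymp\rho\zeta$. It gives at least a constant times $\zeta^{-(d-1)}$ patterns, each occurring at an input with $\|\hat h\|\ge1-2\varepsilon\ge1/2$.

Each such pattern has at most two groups, so it contains one with $\|W_k\|_*\ge1/4$. At most six groups have this property. A model with $N'$ live groups therefore has at most $6N'$ such patterns. Hence $N'\ge\kappa\zeta^{-(d-1)}=\kappa\rho^{-(d-1)/(d+1)}$. ∎
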